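\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\interior}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hb}{\widehat{\beta}}

\title{Short proofs for a conserved phase field system\\
with a maximal monotone perturbation of linear growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of Colturato's theorems on a Cahn--Hilliard system whose
energy balance contains a maximal monotone operator of linear growth.
Solutions exist for data of finite energy whose mean phase is interior to the domain
of the potential. They are obtained from a convex minimization at each time step and
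one energy estimate, with no regularization of the nonlinearities.
One stability inequality then gives regularity for smoother, compatible data.
It also gives continuous dependence of temperature and phase when the operator acts on the
internal energy. In the latter case, for a sign feedback with large gain and a source
bounded in time, the sliding mode property follows from these bounds by interpolation
and needs no further regularity of the initial data.

\vspace{2mm}
\noindent\textbf{AMS (MOS) subject classification:} 35K61, 35K25, 35D30, 80A22, 93B52.
\end{abstract}

\section{Introduction}

The equation of Cahn and Hilliard \cite{CH} models the separation of a mixture into two
phases with fixed total mass. Coupling it with a balance of energy leads to the
conserved phase field system \cite{Cag}. For nonsmooth potentials we refer to
\cite{AW,KNP} in the isothermal case and to \cite{KN} in the nonisothermal one.

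This paper concerns the perturbed system
\begin{align}
&\partial_t(\chi+\ell\varphi)-\Delta\chi+\zeta=f, \label{P1}\\
&\partial_t\varphi-\Delta\mu=0, \label{P2}\\
&\mu=-\nu\Delta\varphi+\xi+\pi(\varphi)-\gamma\chi,\qquad \xi\in\beta(\varphi), \label{P3}\\
&\zeta(t)\in A\bigl(a\chi(t)+b\varphi(t)-\kappa^*\bigr), \label{P4}\\
&\chi(0)=\chi_0,\qquad \varphi(0)=\varphi_0, \label{P5}
\end{align}
posed in $Q=\Omega\times(0,T)$. The temperature $\chi$, the phase $\varphi$ and the chemical
potential $\mu$ satisfy no-flux boundary conditions. The graph $\beta$ is maximal monotone,
$\pi$ is Lipschitz continuous, and $A$ is a maximal monotone operator of linear growth in
$L^2(\Omega)$. One thinks of $A$ as a feedback and of $\kappa^*$ as a target.

Colturato \cite{Col} proved four theorems on this system: existence, regularity,
continuous dependence for $b=a\ell>0$, and existence of sliding modes. He regularizes
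$A$, $\beta$ and the data, takes the solvability of the regularized system from the
literature, and derives six a priori estimates for existence and three more for regularity.
We know of no other proof for \eqref{P1}--\eqref{P5}. Later work on related feedback
systems also uses Yosida regularization, combined with time discretization and a fixed point
argument in \cite{CC}, and with a Galerkin scheme in \cite{CGM}.

We prove all four theorems by a shorter route. For existence we discretize time and evaluate
$A$ and $\pi$ at the previous step. Each step is then a convex minimum problem, however
singular $\beta$ may be. We keep $-\nu\Delta+\beta$ together as one subdifferential, so that
$\xi$ and $\Delta\varphi$ need not be estimated along the approximation.
All later arguments apply directly to solutions of \eqref{P1}--\eqref{P5} and rest on the
stability inequality \eqref{stab}. No equation is differentiated in time.

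In the sliding mode control problem, $a=1$, $b=\ell$ and $A=\rho\Sign$, where $\Sign$ is the
subdifferential of the $L^2$ norm. The aim is that $\chi+\ell\varphi$ reach $\kappa^*$ before
time $T$ and stay there. Following Barbu, Colli, Gilardi, Marinoschi and Rocca \cite{BCGMR},
one shows that the terms opposing the feedback grow more slowly than the gain $\rho$.
The critical term is $\Delta\varphi$. In \cite{Col} it is controlled by a further
series of coupled higher order estimates. We observe that the bounds already available,
one linear in $\rho$ and one independent of $\rho$, give
$\|\Delta\varphi(t)\|_{L^2}\le c\rho^{3/4}t^{-3/8}$ for $\rho\ge1$ by interpolation.
For $f\in L^\infty(0,T;L^2(\Omega))$ and large $\rho$, this yields sliding for all the initial
data of the existence theorem.

The individual tools are known. Time stepping by minimization is classical, and treating only
the convex part of the potential implicitly goes back to \cite{ES,Eyre}. The description of
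the subdifferential in Lemma~\ref{L1} follows a resolvent argument of Brezis \cite{Bre}.
The bound on the mean value in that lemma is a form of a device from \cite{KNP}.
Time translations are used for Cahn--Hilliard regularity in, e.g., \cite[Section~4.4]{CF}.
Bounding $\Delta\varphi$ by a sublinear power of $\nabla\mu$ is the idea behind the known
$L^4(0,T;H^2)$ estimates, see \cite{GGW}. Section~\ref{S7} is in essence the computation of
\cite{Col}. Our contribution is the way these tools are combined, above all in Section~\ref{S8}.

Section~\ref{S2} contains the statements and compares them with those of \cite{Col}.
Existence occupies Sections~\ref{S3}--\ref{S5}. Regularity, continuous dependence and sliding
modes follow in Sections~\ref{S6}, \ref{S7} and~\ref{S8}.

\section{Main results}\label{S2}

\subsection{Preliminary assumptions}

Let $T>0$ and let $\Omega\subset\R^3$ be a bounded domain of class $C^1$. We put
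$H=L^2(\Omega)$, with product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and $V=H^1(\Omega)$.
The embeddings $V\subset H\subset V^*$ are compact. The boundary conditions are built into
the operator $\Delta:V\to V^*$ given by $\langle-\Delta u,v\rangle=(\nabla u,\nabla v)$. We set
\[
W=\{v\in V:\ \Delta v\in H\},\qquad \|v\|_W^2=\|v\|^2+\|\Delta v\|^2 .
\]
Whenever the Neumann problem has $H^2$ regularity, for instance if $\Omega$ is $C^{1,1}$ or
convex, $W$ equals $\{v\in H^2(\Omega):\partial_{\mathbf n}v=0\}$, with equivalent norms.

\subsection{Operators}

\paragraph{The operators $m$, $\cN$ and $R_\varepsilon$.}
For $u\in V^*$ let $m(u)=\langle u,1\rangle/|\Omega|$, and let $\cN u\in V$ be the solution of
$-\Delta\cN u=u-m(u)$ with zero mean. On $V^*$ we use the equivalent norm
$\|u\|_*^2=\|\nabla\cN u\|^2+m(u)^2$. For $u\in V^*$ and $v\in V$ the definitions give
\begin{equation}\label{dual}
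\|\Delta v\|_*=\|\nabla v\|,\qquad\quad
|\langle u,v\rangle|\le\|u\|_*\|\nabla v\|\quad\text{if } m(u)\,m(v)=0 .
\end{equation}
For $\varepsilon>0$ let $R_\varepsilon=(I-\varepsilon\Delta)^{-1}:H\to W$. Both $\cN$ and
$R_\varepsilon$ are bounded, symmetric and nonnegative on $H$. Moreover, $R_\varepsilon$
preserves order, constants and integrals, and $R_\varepsilon v\to v$ in $H$ as
$\varepsilon\searrow0$.

\paragraph{The potential.}
We assume that
\begin{equation}\label{Hpot}
\begin{gathered}
\hb:\R\to[0,+\infty]\ \text{is convex and l.s.c.},\qquad \hb(0)=0,\qquad \beta=\partial\hb,\\
\pi:\R\to\R\ \text{is Lipschitz continuous with constant } C_\pi .
\end{gathered}
\end{equation}
On $H$ we define the proper, convex, l.s.c.\ functionals
\[
\Phi(v)=\int_\Omega\hb(v),\qquad J(v)=\frac\nu2\|\nabla v\|^2+\Phi(v),
\]
where $\nu>0$ and $J=+\infty$ outside $V$. Recall that, for $v,\xi\in H$, we have
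$\xi\in\partial\Phi(v)$ exactly when $\xi\in\beta(v)$ a.e.\ in $\Omega$
\cite[Proposition~2.16]{Bre}.

\paragraph{The operator $A$.}
We assume that $A:H\to2^H$ is maximal monotone and that, for some $\rho,C_A\ge0$,
\begin{equation}\label{HA}
0\in A(0),\qquad \|y\|\le\rho+C_A\|x\|\quad\text{whenever } y\in A(x).
\end{equation}
An example with $C_A=0$ is $\rho\Sign$, where $\Sign(v)=v/\|v\|$ for $v\ne0$ and $\Sign(0)$ is
the closed unit ball of $H$.

We use the following basic facts \cite[Chapter~II]{Bre}. The subdifferential of a proper,
convex, l.s.c.\ functional is maximal monotone. If $B$ is maximal monotone in $H$, then
$I+\varepsilon B$ is onto for $\varepsilon>0$, and
\begin{equation}\label{closed}
y_n\in B(x_n),\quad x_n\to x,\quad y_n\rightharpoonup y\qquad\Longrightarrow\qquad y\in B(x).
\end{equation}
The same holds in $L^2(0,T;H)$, with the inclusions understood for a.e.\ $t$.

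In particular, $A(x)\neq\emptyset$ for every $x\in H$. Indeed, write
$x=x_\varepsilon+\varepsilon y_\varepsilon$ with $y_\varepsilon\in A(x_\varepsilon)$.
By monotonicity and \eqref{HA}, $\|x_\varepsilon\|\le\|x\|$ and $y_\varepsilon$ is bounded.
Hence $x_\varepsilon\to x$, and \eqref{closed} applies to a subsequence.

\subsection{Setting of the problem and results}

The parameters and the data satisfy
\begin{equation}\label{Hdata}
\begin{gathered}
\ell,\nu,\gamma>0,\qquad a,b\in\R,\qquad f\in L^2(0,T;H),\qquad \kappa^*\in W,\\
\chi_0\in H,\qquad\varphi_0\in V,\qquad\hb(\varphi_0)\in L^1(\Omega),\qquad
m_0:=m(\varphi_0)\in\interior D(\beta).
\end{gathered}
\end{equation}
A \emph{solution of Problem $(P)$} is a triplet
\begin{equation}\label{class}
\begin{aligned}
\chi&\in H^1(0,T;V^*)\cap L^\infty(0,T;H)\cap L^2(0,T;V),\\
\varphi&\in H^1(0,T;V^*)\cap L^\infty(0,T;V)\cap L^2(0,T;W),\qquad \mu\in L^2(0,T;V),
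\end{aligned}
\end{equation}
which satisfies \eqref{P1}--\eqref{P5} with some $\xi,\zeta\in L^2(0,T;H)$. Here
\eqref{P1}--\eqref{P2} hold in $V^*$ and \eqref{P4} holds in $H$, for a.e.\ $t$, while
\eqref{P3} holds a.e.\ in $Q$. Testing \eqref{P2} by $1$ gives $m(\varphi(t))=m_0$ for all $t$.
To each solution we attach the number
\[
M=\Bigl(\int_0^T\bigl(\|\partial_t\chi\|_*^2+\|\partial_t\varphi\|_*^2\bigr)\Bigr)^{1/2}.
\]
The letter $c$ denotes constants that may depend on $\Omega$, $T$, $C_A$ and the objects in
\eqref{Hpot} and \eqref{Hdata}. They never depend on $\rho$, nor on $A$ in any other way.

\begin{theorem}[Existence]\label{T1}
Under \eqref{Hpot}, \eqref{HA} and \eqref{Hdata}, Problem $(P)$ has a solution with
$M\le c(1+\rho)$.
\end{theorem}

\begin{theorem}[Regularity]\label{T2}
In addition to \eqref{Hpot}, \eqref{HA} and \eqref{Hdata}, let $\chi_0\in V$,
$\varphi_0\in W$ and
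\begin{equation}\label{compat}
\mu_0:=-\nu\Delta\varphi_0+\xi_0+\pi(\varphi_0)-\gamma\chi_0\in V
\end{equation}
for some $\xi_0\in H$ with $\xi_0\in\beta(\varphi_0)$ a.e. Then every solution satisfies
\begin{align*}
\chi&\in H^1(0,T;H)\cap L^\infty(0,T;V)\cap L^2(0,T;W),\\
\varphi&\in W^{1,\infty}(0,T;V^*)\cap H^1(0,T;V)\cap L^\infty(0,T;W),\\
\mu&\in L^\infty(0,T;V)\cap L^2(0,T;W).
\end{align*}
\end{theorem}

\paragraph{Change of variables.}
If $b=a\ell$, then $\kappa=a\chi+b\varphi-\kappa^*$ belongs to
$H^1(0,T;V^*)\cap L^2(0,T;V)$ and solves
\begin{equation}\label{kappa}
\partial_t\kappa-\Delta\kappa+a\zeta=af+\Delta\kappa^*-b\Delta\varphi,\qquad\zeta\in A(\kappa).
\end{equation}
In particular $\kappa\in C^0([0,T];H)$, and $\|\kappa\|^2$ is absolutely continuous with
derivative $2\langle\partial_t\kappa,\kappa\rangle$.

\begin{theorem}[Uniqueness and continuous dependence]\label{T3}
Assume \eqref{Hpot}, \eqref{HA}, $a>0$ and $b=a\ell$. For $i=1,2$ let
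$(\chi_i,\varphi_i,\mu_i)$ solve $(P)$ with data $f_i,\kappa_i^*,\chi_{0,i},\varphi_{0,i}$ as in
\eqref{Hdata}, where $m(\varphi_{0,1})=m(\varphi_{0,2})$. Then, with
$\kappa_i=a\chi_i+b\varphi_i-\kappa_i^*$,
\begin{multline}\label{dep}
\|\kappa_1-\kappa_2\|_{L^\infty(0,T;H)\cap L^2(0,T;V)}
+\|\varphi_1-\varphi_2\|_{L^\infty(0,T;V^*)\cap L^2(0,T;V)}\\
\le C\bigl(\|\varphi_{0,1}-\varphi_{0,2}\|_*+\|\kappa_1(0)-\kappa_2(0)\|
+\|f_1-f_2\|_{L^2(0,T;H)}+\|\kappa_1^*-\kappa_2^*\|_W\bigr),
\end{multline}
where $C$ depends only on $\Omega,T,\ell,\nu,\gamma,a,C_\pi$. The data determine $\chi$,
$\varphi$, $\zeta$ and $\nabla\mu$. They also determine $\mu$ and $\xi$ if $\beta(m_0)$ is a
singleton.
\end{theorem}

\begin{theorem}[Sliding mode control]\label{T4}
Assume \eqref{Hpot}, \eqref{Hdata}, $a=1$, $b=\ell$ and $f\in L^\infty(0,T;H)$. There are
$\rho^*,C^*>0$ with the following property. If $\rho>\rho^*$ and $A=\rho\Sign$, then
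$T^*:=C^*\rho^{-2/3}<T$, and every solution of $(P)$ satisfies
\[
\chi(t)+\ell\varphi(t)=\kappa^*\quad\text{a.e.\ in }\Omega,\quad\text{for every }t\in[T^*,T].
\]
\end{theorem}

\paragraph{Remark (the hypotheses in \cite{Col}).}
Theorems~\ref{T1} and \ref{T3} have the same hypotheses as their counterparts in \cite{Col}.
For regularity, \cite{Col} assumes that the minimal section $\beta^0(\varphi_0)$ lies in $H$,
and that the expression in \eqref{compat} stays bounded in $V$ when $\xi_0$ is replaced by the
Yosida approximations $\beta_\varepsilon(\varphi_0)$. These converge to $\beta^0(\varphi_0)$ in
$H$, so \eqref{compat} follows. The sliding theorem of \cite{Col} assumes $\chi_0\in V$,
$\varphi_0\in W$ and $\beta^0(\varphi_0)\in H$, and its proof also uses the bound in $V$ just
mentioned. Theorem~\ref{T4} needs none of these conditions. Such data do satisfy
\eqref{Hdata}, since $\hb(\varphi_0)\le\beta^0(\varphi_0)\varphi_0$.

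\paragraph{Remark (how the statements of \cite{Col} are read).}
First, \eqref{P1}--\eqref{P2} are written there a.e.\ in $Q$. In the class \eqref{class} they
are equations in $V^*$, and they hold a.e.\ in the setting of Theorem~\ref{T2}.

Second, uniqueness is stated there for $(\kappa,\varphi,\mu)$ and proved for
$(\kappa,\varphi)$. For $\mu$ it can fail: if $\hb(r)=|r|$, $\pi=0$ and all data vanish, then
$\chi=\varphi=\zeta=0$, $\mu=\xi=s$ is a solution for each $s\in[-1,1]$.

Third, \cite{Col} identifies $W$ with a subspace of $H^2(\Omega)$ by elliptic regularity.
Whenever this is valid, our $W$ is the same space. On some $C^1$ domains, however, there is
$v\in W\setminus H^2(\Omega)$ \cite[Theorem~1.2]{Cos}. Take $\beta=\pi=0$, $A=0$ and
$f=-\Delta v$. The stationary solution $\chi=v$, $\varphi=(\gamma/\nu)\cN v$ then shows that the
$H^2$ versions of Theorems~\ref{T1} and \ref{T2} cannot both hold on such a domain.

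\section{Existence -- The approximating problem $(P_\tau)$}\label{S3}

We begin with two stationary lemmas. Fix $\delta>0$ with
$[m_0-\delta,m_0+\delta]\subset D(\beta)$, so that $J$ is finite at the constants in this
interval. We use twice an elementary rule: if $v$ minimizes $F_1+F_2$, with $F_1$ proper and
convex and $F_2$ differentiable, then $-F_2'(v)\in\partial F_1(v)$. It follows by comparing $v$
with $v+s(z-v)$ and letting $s\searrow0$.

\begin{lemma}\label{L1}
Let $v,w\in H$. Then $w\in\partial J(v)$ if and only if $v\in W$ and
$w+\nu\Delta v\in\beta(v)$ a.e. In this case
\begin{gather}
\nu\|\Delta v\|^2\le-(w,\Delta v),\label{lap}\\
|m(w)|\le c\bigl(1+\|v\|\,\|w-m(w)\|\bigr)\qquad\text{if } m(v)=m_0.\label{mean}
\end{gather}
\end{lemma}

\begin{proof}
For the ``if'' part, add the subgradient inequalities of the two terms of $J$.

For the converse we use Jensen's inequality $\Phi(R_\varepsilon z)\le\Phi(z)$, $z\in H$.
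To check it, let $j$ be a maximum of finitely many affine functions. Since $R_\varepsilon$
preserves order and constants, $j(R_\varepsilon z)\le R_\varepsilon j(z)$. Now integrate and let
$j\nearrow\hb$.

Let $w\in\partial J(v)$ and $v_\varepsilon=R_\varepsilon v$, so that
$v_\varepsilon-v=\varepsilon\Delta v_\varepsilon$. Then
\[
\varepsilon(w,\Delta v_\varepsilon)\le J(v_\varepsilon)-J(v)
\le\nu\bigl(\nabla v_\varepsilon,\nabla(v_\varepsilon-v)\bigr)
=-\varepsilon\nu\|\Delta v_\varepsilon\|^2 .
\]
Thus $\Delta v_\varepsilon$ is bounded in $H$, and $\varepsilon\searrow0$ gives $v\in W$ and
\eqref{lap}. Since $v$ minimizes $J-(w,\cdot)$ on $V$, the rule above yields
\[
\Phi(z)\ge\Phi(v)+(w+\nu\Delta v,z-v)\qquad\text{for all }z\in V.
\]
This extends to $z\in H$: apply it to $R_\varepsilon z$, use Jensen's inequality and let
$\varepsilon\searrow0$. Hence $w+\nu\Delta v\in\partial\Phi(v)$.

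Finally, let $m(v)=m_0$. Comparing $v$ with the constants $m_0\pm\delta$ and using $J(v)\ge0$,
we get
\[
J(m_0\pm\delta)\ge(w,m_0\pm\delta-v)=\pm\delta|\Omega|\,m(w)-(w-m(w),v),
\]
which proves \eqref{mean}.
\end{proof}

\begin{lemma}\label{L2}
Let $K$ be a bounded, symmetric, nonnegative linear operator on $H$, and let $q\in H$. There are
$v\in V$ and $\lambda\in\R$ such that $m(v)=m_0$ and $\lambda+q-Kv\in\partial J(v)$.
\end{lemma}

\begin{proof}
Set $G(z)=J(z)+\frac12(Kz,z)-(q,z)$ and $p(s)=\inf\{G(z):m(z)=s\}$. By the Poincar\'e
inequality, the convex l.s.c.\ functional $G$ is coercive on each hyperplane $\{m=s\}$.
So $p>-\infty$, and $p(m_0)$ is attained at some $v$. The function $p$ is convex and finite on
$[m_0-\delta,m_0+\delta]$, hence it has a subgradient $\lambda|\Omega|$ at $m_0$. This says that
$v$ minimizes $G-(\lambda,\cdot)$ on the whole of $H$, and the rule above concludes the proof.
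\end{proof}

\paragraph{Approximating problem $(P_\tau)$.}
Let $\tau=T/N$ with $N\in\mathbb N$. Let $f^k$ be the mean of $f$ on
$I_k=((k-1)\tau,k\tau]$, and let $(\chi^0,\varphi^0)=(\chi_0,\varphi_0)$. For $k=1,\dots,N$ we
pick any
\begin{equation}\label{D0}
\zeta^k\in A(a\chi^{k-1}+b\varphi^{k-1}-\kappa^*)
\end{equation}
and look for $\chi^k,\varphi^k,\mu^k\in V$ with $m(\varphi^k)=m_0$ and
\begin{align}
&\chi^k-\chi^{k-1}+\ell(\varphi^k-\varphi^{k-1})-\tau\Delta\chi^k=\tau(f^k-\zeta^k),\label{D1}\\
&\varphi^k-\varphi^{k-1}=\tau\Delta\mu^k,\label{D2}\\
&\mu^k+\gamma\chi^k-\pi(\varphi^{k-1})\in\partial J(\varphi^k).\label{D3}
\end{align}
Put $r=\chi^{k-1}+\ell\varphi^{k-1}+\tau(f^k-\zeta^k)$. For any $\varphi^k$ of mean $m_0$ and any
$\lambda\in\R$, equations \eqref{D1}--\eqref{D2} are solved by
\[
\chi^k=R_\tau(r-\ell\varphi^k),\qquad\mu^k=\lambda-\tau^{-1}\cN(\varphi^k-\varphi^{k-1}).
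\]
Then \eqref{D3} reads $\lambda+q-K\varphi^k\in\partial J(\varphi^k)$, where
\[
K=\tau^{-1}\cN+\gamma\ell R_\tau,\qquad
q=\tau^{-1}\cN\varphi^{k-1}+\gamma R_\tau r-\pi(\varphi^{k-1}).
\]
By Lemma~\ref{L2}, every step is solvable.

\section{Existence -- The a priori estimate}\label{S4}

Let $E^k=\frac{\gamma}{2\ell}\|\chi^k\|^2+J(\varphi^k)$. The Poincar\'e inequality and
\eqref{HA} give
\begin{equation}\label{byE}
\|\varphi^k\|_V^2\le c(1+E^k),\qquad\|\zeta^k\|^2\le c(1+\rho^2+E^{k-1}).
\end{equation}
By \eqref{D3} and \eqref{D2},
\[
J(\varphi^k)-J(\varphi^{k-1})\le\gamma(\chi^k,\varphi^k-\varphi^{k-1})
-\tau\|\nabla\mu^k\|^2+\tau\bigl(\nabla\pi(\varphi^{k-1}),\nabla\mu^k\bigr).
\]
Add \eqref{D1} tested by $\frac\gamma\ell\chi^k$. The coupling terms cancel. Since
$\|\nabla\pi(\varphi^{k-1})\|\le C_\pi\|\nabla\varphi^{k-1}\|$, Young's inequality and
\eqref{byE} lead to
\[
E^k-E^{k-1}+\frac{\gamma\tau}{\ell}\|\nabla\chi^k\|^2+\frac\tau2\|\nabla\mu^k\|^2
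\le c\tau\bigl(1+\rho^2+\|f^k\|^2+E^{k-1}+E^k\bigr).
\]
We have $\tau\sum_k\|f^k\|^2\le\|f\|_{L^2(0,T;H)}^2$. For $c\tau\le1/2$ the discrete Gronwall
lemma therefore gives
\begin{equation}\label{energy}
\max_kE^k+\tau\sum_{k=1}^N\bigl(\|\nabla\chi^k\|^2+\|\nabla\mu^k\|^2\bigr)\le c(1+\rho^2).
\end{equation}
In particular $\varphi^k$ and $\gamma\chi^k-\pi(\varphi^{k-1})$ are bounded in $H$. Applying
\eqref{mean} to \eqref{D3} and using the Poincar\'e inequality, we find
\begin{equation}\label{mubound}
\|\mu^k\|_V\le c_\rho\bigl(1+\|\nabla\mu^k\|\bigr),
\end{equation}
where $c_\rho$ may depend on $\rho$ but not on $k$ or $\tau$.

\section{Existence -- Passage to the limit as $\tau\searrow0$}\label{S5}

Let $\chi_\tau,\varphi_\tau,\mu_\tau,\zeta_\tau,f_\tau$ be the step functions with values
$\chi^k,\varphi^k,\mu^k,\zeta^k,f^k$ on $I_k$. We extend the first two by $\chi_0,\varphi_0$ for
$t\le0$. Let $\tilde\chi_\tau,\tilde\varphi_\tau$ be the piecewise affine functions with values
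$\chi^k,\varphi^k$ at $k\tau$. Then
\begin{equation}\label{interp}
\partial_t\tilde\varphi_\tau=\Delta\mu_\tau,\qquad
\partial_t(\tilde\chi_\tau+\ell\tilde\varphi_\tau)=\Delta\chi_\tau+f_\tau-\zeta_\tau ,
\end{equation}
so \eqref{dual}, \eqref{byE} and \eqref{energy} give
\begin{equation}\label{dt}
\|\partial_t\tilde\chi_\tau\|_{L^2(0,T;V^*)}+\|\partial_t\tilde\varphi_\tau\|_{L^2(0,T;V^*)}
\le c(1+\rho).
\end{equation}

\paragraph{Compactness.}
The functions $\tilde\chi_\tau,\tilde\varphi_\tau$ are bounded in $H$ and equicontinuous in
$V^*$. By Ascoli's theorem, a subsequence converges in $C^0([0,T];V^*)$ to a pair $\chi,\varphi$
satisfying \eqref{P5}. By \eqref{dt}, they differ from $\chi_\tau,\varphi_\tau$ by
$O(\tau^{1/2})$ in $L^\infty(0,T;V^*)$. The step functions are bounded in $L^2(0,T;V)$, and
$\|v\|^2\le c\|v\|_V\|v\|_*$ on $V$. Hence
\[
\chi_\tau\to\chi,\quad\varphi_\tau\to\varphi\qquad
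\text{weakly in }L^2(0,T;V)\text{ and strongly in }L^2(0,T;H).
\]
By continuity of translations, $\chi_\tau(\cdot-\tau)$ and $\varphi_\tau(\cdot-\tau)$ have the
same strong limits in $L^2(0,T;H)$. By \eqref{byE}--\eqref{mubound} we may also assume that
$\mu_\tau\rightharpoonup\mu$ in $L^2(0,T;V)$ and $\zeta_\tau\rightharpoonup\zeta$ in
$L^2(0,T;H)$. The bounds pass to the limit, so $\chi\in L^\infty(0,T;H)$,
$\varphi\in L^\infty(0,T;V)$ and $M\le c(1+\rho)$.

\paragraph{Conclusion of the proof.}
Since $f_\tau\to f$ in $L^2(0,T;H)$, the linear equations \eqref{interp} give
\eqref{P1}--\eqref{P2}. Property \eqref{closed}, applied in $L^2(0,T;H)$ to \eqref{D0} and to
\eqref{D3}, gives \eqref{P4} and
\begin{equation}\label{w}
w:=\mu+\gamma\chi-\pi(\varphi)\in\partial J(\varphi)\qquad\text{a.e.\ in }(0,T).
\end{equation}
By Lemma~\ref{L1}, $\nu\|\Delta\varphi\|\le\|w\|$. Thus $\varphi\in L^2(0,T;W)$, and
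$\xi=w+\nu\Delta\varphi\in L^2(0,T;H)$ satisfies \eqref{P3}. This proves Theorem~\ref{T1}.\qed

\medskip
By the ``if'' part of Lemma~\ref{L1}, \eqref{w} holds for every solution of $(P)$.

\section{Regularity}\label{S6}

The first two paragraphs below do not use the additional hypotheses of Theorem~\ref{T2}.

\paragraph{The stability inequality.}
For $i=1,2$ let $\varphi_i\in W$ and $\chi_i,\mu_i,\xi_i\in H$ satisfy \eqref{P3}, and suppose
that $\psi=\varphi_1-\varphi_2$ has zero mean. By the monotonicity of $\beta$ and \eqref{dual},
\[
(\mu_1-\mu_2,\psi)\ge\nu\|\nabla\psi\|^2
-\bigl(C_\pi\|\psi\|_*+\gamma\|\chi_1-\chi_2\|_*\bigr)\|\nabla\psi\|.
\]
Hence, with $c$ depending only on $\nu,\gamma,C_\pi$,
\begin{equation}\label{static}
-2(\mu_1-\mu_2,\psi)+\nu\|\nabla\psi\|^2\le c\bigl(\|\psi\|_*^2+\|\chi_1-\chi_2\|_*^2\bigr).
\end{equation}
Now take two solutions of \eqref{P2}--\eqref{P3} in the class \eqref{class}, with the same mean
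phase. Then
$\frac{d}{dt}\|\psi\|_*^2=2\langle\partial_t\psi,\cN\psi\rangle=-2(\mu_1-\mu_2,\psi)$, and so
\begin{equation}\label{stab}
\frac{d}{dt}\|\psi\|_*^2+\nu\|\nabla\psi\|^2\le c\bigl(\|\psi\|_*^2+\|\chi_1-\chi_2\|_*^2\bigr).
\end{equation}

\paragraph{Time translations.}
Take any solution of $(P)$ and set $\psi_h(t)=(\varphi(t+h)-\varphi(t))/h$ for $0<h<T$.
We apply \eqref{stab} to the solution and its translate, divide by $h^2$ and integrate.
The $L^2$ norm of a difference quotient is at most that of the derivative, so
\begin{equation}\label{shift}
\|\psi_h(t)\|_*^2+\nu\int_s^t\|\nabla\psi_h\|^2\le\|\psi_h(s)\|_*^2+cM^2,
\qquad0\le s\le t\le T-h.
\end{equation}
Integration over $s\in(0,t)$ gives $t\|\psi_h(t)\|_*^2\le cM^2$. Letting $h\searrow0$, we obtain
\begin{equation}\label{smooth}
\|\nabla\mu(t)\|=\|\partial_t\varphi(t)\|_*\le cM\,t^{-1/2}\qquad\text{for a.e.\ }t\in(0,T).
\end{equation}

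\paragraph{The initial quotient.}
Assume now the hypotheses of Theorem~\ref{T2}, and let $\psi=\varphi-\varphi_0$. Note that
$\|\psi(t)\|_*^2+\|\chi(t)-\chi_0\|_*^2\le M^2t$. Applying \eqref{static} to the solution and the
initial state, we find
\[
\frac{d}{dt}\|\psi\|_*^2=-2(\mu-\mu_0,\psi)-2(\mu_0,\psi)\le cM^2t+2\|\nabla\mu_0\|\,\|\psi\|_* .
\]
So $Y=\max_{[0,h]}\|\psi\|_*$ satisfies $Y^2\le cM^2h^2+2h\|\nabla\mu_0\|Y$. It follows that
$\|\psi_h(0)\|_*\le Y/h\le c(M+\|\nabla\mu_0\|)$.

\paragraph{Conclusion of the proof.}
We take $s=0$ in \eqref{shift}, recall that $m(\psi_h)=0$, and let $h\searrow0$:
\begin{equation}\label{reg}
\|\partial_t\varphi\|_{L^\infty(0,T;V^*)\cap L^2(0,T;V)}\le c\bigl(M+\|\nabla\mu_0\|\bigr).
\end{equation}
By \eqref{P2}, $\mu\in L^2(0,T;W)$ and $\|\nabla\mu\|\in L^\infty(0,T)$. Hence the function $w$
in \eqref{w} has $w-m(w)\in L^\infty(0,T;H)$, and \eqref{mean} gives $w\in L^\infty(0,T;H)$.
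Therefore $\mu\in L^\infty(0,T;V)$ and, by \eqref{lap}, $\varphi\in L^\infty(0,T;W)$.
Finally, $\chi$ solves the linear heat equation with source
$f-\zeta-\ell\partial_t\varphi\in L^2(0,T;H)$ and initial value in $V$. The unique weak solution
of that problem lies in $H^1(0,T;H)\cap L^\infty(0,T;V)\cap L^2(0,T;W)$, as one sees by expanding
in eigenfunctions of $\Delta$. This proves Theorem~\ref{T2}.\qed

\section{Uniqueness and continuous dependence}\label{S7}

In the setting of Theorem~\ref{T3}, write $\kappa,\varphi,\chi,f,\kappa^*$ for the differences of
the corresponding quantities. We test the difference of the equations \eqref{kappa} by $\kappa$.
Since $A$ is monotone and $a>0$,
\[
\frac{d}{dt}\|\kappa\|^2+\|\nabla\kappa\|^2
\le b^2\|\nabla\varphi\|^2+\|\kappa\|^2+\|af+\Delta\kappa^*\|^2 .
\]
Add \eqref{stab} multiplied by $\theta=(1+b^2)/\nu$, and use $a\chi=\kappa-b\varphi+\kappa^*$:
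\[
\frac{d}{dt}\bigl(\|\kappa\|^2+\theta\|\varphi\|_*^2\bigr)+\|\nabla\kappa\|^2+\|\nabla\varphi\|^2
\le C\bigl(\|\kappa\|^2+\|\varphi\|_*^2+\|f\|^2+\|\kappa^*\|_W^2\bigr).
\]
Here $C$ depends only on the quantities listed in the theorem. Gronwall's lemma and the
Poincar\'e inequality give \eqref{dep}.

For equal data we obtain $\chi_1=\chi_2$ and $\varphi_1=\varphi_2$. Then
\eqref{P1}--\eqref{P3} show that $\zeta_1=\zeta_2$ and that $\mu_1-\mu_2=\xi_1-\xi_2$ is constant
in space for a.e.\ $t$. If this constant is not zero, then $\varphi_1(t)$ takes its values a.e.\
in the countable set where $\beta$ is multivalued. The gradient of a function in $V$ vanishes
a.e.\ on each level set. So $\varphi_1(t)=m_0$, and $\beta(m_0)$ is not a singleton.
This proves Theorem~\ref{T3}.\qed

\section{Sliding mode control}\label{S8}

Assume the hypotheses of Theorem~\ref{T4}, let $\rho\ge1$, and consider a solution with
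$A=\rho\Sign$. Recall that $c$ does not depend on $\rho$.

\paragraph{Two known bounds.}
By uniqueness, $(\chi,\varphi)$ is the pair given by Theorem~\ref{T1}. So $M\le c\rho$, and
\eqref{smooth} becomes
\begin{equation}\label{high}
\|\nabla\mu(t)\|\le c\rho\,t^{-1/2}\qquad\text{for a.e.\ }t.
\end{equation}
Next, the constants $\varphi_2=m_0$ and $\chi_2=-\ell m_0$ solve $(P)$ for $f_2=\kappa_2^*=0$,
with $\kappa_2=\zeta_2=0$, a constant $\xi_2\in\beta(m_0)$ and a constant $\mu_2$.
Comparison with this solution through \eqref{dep} gives
\begin{equation}\label{low}
\|\kappa(t)\|+\|\varphi(t)-m_0\|_*\le c_0\qquad\text{for all }t\in[0,T],
\end{equation}
with $c_0$ independent of $\rho$.

\paragraph{Interpolation.}
We argue at a.e.\ fixed $t$ and put $y=\|\Delta\varphi\|$. Integration by parts and \eqref{dual}
give
\[
\|\nabla\varphi\|^4\le\|\varphi-m_0\|^2y^2\le\|\varphi-m_0\|_*\|\nabla\varphi\|\,y^2 .
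\]
By \eqref{low}, $\|\nabla\varphi\|\le cy^{2/3}$. Since $\chi=\kappa+\kappa^*-\ell\varphi$,
the Poincar\'e inequality also gives $\|\gamma\chi-\pi(\varphi)\|\le c(1+y^{2/3})$.
Now apply \eqref{lap} to \eqref{w}:
\[
\nu y^2\le(\nabla\mu,\nabla\varphi)+\|\gamma\chi-\pi(\varphi)\|\,y
\le c\bigl(\|\nabla\mu\|\,y^{2/3}+y+y^{5/3}\bigr).
\]
By Young's inequality,
\begin{equation}\label{sub}
\|\Delta\varphi\|\le c\bigl(1+\|\nabla\mu\|^{3/4}\bigr).
\end{equation}
In view of \eqref{high}, the right-hand side $g=f+\Delta\kappa^*-\ell\Delta\varphi$ of
\eqref{kappa} therefore satisfies $\|g(t)\|\le c_1\rho^{3/4}t^{-3/8}$, with $c_1$ independent of
$\rho$. In particular,
\[
\|g(t)\|\le\rho/2\qquad\text{for a.e.\ }t\in(t_0,T),\qquad t_0:=(2c_1)^{8/3}\rho^{-2/3}.
\]

\paragraph{Existence of sliding mode.}
Set $C^*=(2c_1)^{8/3}+2c_0$ and $\rho^*=\max\{1,(C^*/T)^{3/2}\}$. For $\rho>\rho^*$ we have
$t_0+2c_0/\rho\le T^*<T$. We test \eqref{kappa} by $\kappa$. Since
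$(\zeta,\kappa)=\rho\|\kappa\|$,
\[
\frac12\frac{d}{dt}\|\kappa\|^2\le(\|g\|-\rho)\|\kappa\|\le-\frac\rho2\|\kappa\|
\qquad\text{a.e.\ in }(t_0,T).
\]
Thus $\|\kappa\|$ is nonincreasing on $[t_0,T]$, and it decreases at rate at least $\rho/2$ as
long as it is positive. As $\|\kappa(t_0)\|\le c_0$, it vanishes on $[t_0+2c_0/\rho,T]$.
This proves Theorem~\ref{T4}.\qed

\paragraph{Remark.}
If the initial data also satisfy the hypotheses of Theorem~\ref{T2}, then \eqref{reg} and
\eqref{sub} give $\|g\|\le c\rho^{3/4}$ a.e.\ in $(0,T)$. For large $\rho$ one may then take
$t_0=0$, and sliding starts no later than $2\|\kappa(0)\|/\rho$. This is the order $1/\rho$ that
the proof in \cite{Col} gives for such data.

\end{document}
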